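# How Many Unstable Loops Can a Network of Event-based Systems Support?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $M$ unstable linear plants whose event-based sensors contend for one channel through a $p$-persistent contention resolution mechanism (CRM) with $R$ stages. Such networks are usually analyzed under Bianchi's decoupling assumption. Without this assumption, we determine the region of plants that can be stabilized in mean square, up to its boundary. The result covers all schedulers that restart after each acknowledgement and can raise an event at the next sample. They may depend arbitrarily on the delay, the estimation error and private randomness. Persistence probabilities must lie strictly between zero and one.

We then count the loops that the network can support. Let the plants have a common growth rate $\theta=2\log\rho(A)$, let the links have loss probability $\varepsilon$, and let all events use the same $R$ persistence probabilities. If these are optimized below a cap $\bar p$ with $(1-\varepsilon)\bar p<1$, the largest stabilizable network has size asymptotic to an explicit constant times $(\theta^{-1}\log\theta^{-1})^R$ as $\theta\to0$. Time-triggered sampling supports $O(1/\theta)$ loops, and the decoupled model predicts no limit.

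## I. Introduction

### A. Motivation

A main argument for event-based control is that more loops can share a network. Ramesh, Sandberg and Johansson [1] examined this argument for a wireless architecture in which each sensor adapts its threshold to the delay since its last acknowledged packet. They showed that collisions correlate the loops, and obtained a tractable model by assuming, after Bianchi [3], that each node sees an independent busy channel. They left open both the justification of this assumption and the design of adaptive policies. Their companion paper [2] gives sufficient conditions for stability under the same assumption, and asks how large a network can be supported.

Decoupling is poorly suited to that question. The second moment of an unstable plant is governed by rare, long periods without a delivery. During such a period, other nodes may be waiting too, and the channel is far from its average state. We therefore ask what the best adaptive policy can stabilize in the coupled network.

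### B. Contribution

Our first result characterizes stabilizability, up to a boundary case, for the schedulers described in the abstract. Suppose that the nodes of a set $S$ raise events independently, with probabilities $q_j$, and that the others are silent. Let $\Phi_S(q)$ be the expectation of minus the logarithm of the probability that the CRM then delivers nothing. The network can be stabilized if some $q$ satisfies

$$
\Phi_S(q)>\max_{j\in S}\,2\log\rho(A_j)\qquad\text{for every nonempty }S,
$$

and only if some $q$ satisfies the weak inequalities.

The independence in this condition is proved rather than assumed. The nodes start together, and their rules may be designed to keep them coordinated. We show that the CRM can destroy this coordination with a probability large enough to affect the second moment.

Our second result is the sharp scaling law for the number of loops with a common growth rate. Each additional CRM stage multiplies that number by about $(1-\varepsilon)\theta^{-1}\log\theta^{-1}$. For one stage and lossy links, we find the limit in closed form for every $M$.

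### C. Related Work

The interaction of event-based loops was studied in [4]–[6], through simulation, independence assumptions or policies that do not adapt to the network. The closest works are [1] and [2]. Decoupling has mean-field justifications for random access [7], but it can misrepresent backoff protocols [8].

For a single loop, the critical loss probability goes back to [9]. Liu et al. [10] give an exact condition for several plants with a central scheduler. Only the most unstable plant matters in their setting. For random access, [11] designs access probabilities with control guarantees, and [12] studies the estimation error under collision feedback. These works do not give the stabilizability limit for delay-adaptive schedulers. Recent results on acknowledgement-based protocols concern unbounded populations [13] and latency with or without a global clock [14].

Our stabilizing policy combines three known ideas. Periodic sequences whose overlaps do not depend on their phases are due to Massey and Mathys [15]. Silence after a success is used in threshold ALOHA [16]. Geometrically spaced access probabilities appear in the Decay protocol [17].

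### D. Outline

Section II gives the model, and Section III studies one scheduler. Section IV proves the characterization. Section V derives the limits on network size and treats asynchronous starts. Section VI gives examples.

## II. Problem Formulation

We use the architecture of [1], and also allow link losses and a choice of persistence probabilities. The loops are indexed by $j\in\{1,\dots,M\}$. Logarithms are natural.

**Plant:** The state evolves as

$$
x^{(j)}_{k+1}=A_jx^{(j)}_k+B_ju^{(j)}_k+w^{(j)}_k,\qquad x^{(j)}_0=0 .
$$

The noises are zero-mean Gaussian with covariances $R^{(j)}_w\succ0$, independent across time and loops. Each pair $(A_j,B_j)$ is stabilizable. The growth rate $\theta_j=2\log\rho(A_j)$ is positive, where $\rho$ denotes the spectral radius.

**State-based Scheduler:** At each sample $k\ge1$, the scheduler selects an action $\gamma^{(j)}_k$ from a finite set $\mathcal A$ containing $0$. A nonzero action is an event. Time $0$ counts as a delivery, and the interval between consecutive deliveries is a *cycle*.

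**Assumption II.1 (Restart).** If the last delivery of node $j$ before sample $k$ was at $\tau$, then

$$
\gamma^{(j)}_k=f^{(j)}_{k-\tau}\big(w^{(j)}_\tau,\dots,w^{(j)}_{k-1},\zeta\big),
$$

where $\zeta$ is a private random seed, drawn independently for each cycle from a fixed law. The measurable functions $f^{(j)}_d$ are arbitrary.

**Assumption II.2.** For each node, an event at delay $d=1$ has positive probability.

The policies of [1] and [2] satisfy both assumptions, for any memory length and any finite thresholds.

**CRM:** Each sampling period contains $R$ stages. A node with action $\alpha$ that has not yet been delivered in this period transmits in stage $r$ with probability $p_{\alpha,r}$. Here $p_{0,r}=0$, and $0<p_{\alpha,r}<1$ for $\alpha\ne0$. Simultaneous transmissions are lost. A lone transmission from node $j$ delivers $x^{(j)}_k$ with probability $1-\varepsilon_j>0$, and only that node receives the acknowledgement. All these random choices are independent. The case in [1] is $\mathcal A=\{0,1\}$ and $\varepsilon_j=0$.

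For a profile $a\in\mathcal A^M$, nothing is delivered with probability $e^{-\varphi(a)}$, where

$$
\varphi(a)=-\sum_{r=1}^R\log\Big(1-\sum_j(1-\varepsilon_j)\,p_{a_j,r}\prod_{l\ne j}(1-p_{a_l,r})\Big). \tag{1}
$$

There is a constant $\kappa\in(0,1)$ such that, for every profile, each of the following outcomes has probability at least $\kappa$: nothing is delivered; a specified node with an event is the only one delivered.

**Observer and Controller:** The input $u^{(j)}_k$ may be any function of the packets received by controller $j$ and their arrival times. Our designs use the observer of [1], which resets $\hat x_k$ to $x_k$ at a delivery and predicts otherwise. They apply $u_k=-G_j\hat x_k$, with $A_j-B_jG_j$ stable.

**Definition II.1 (Stability).** The network is stable if $\sup_k\mathbf E|x^{(j)}_k|^2<\infty$ for every $j$.

**Definition II.2 (Clearing Rate).** Let $q=(q_1,\dots,q_M)$ be a vector of distributions on $\mathcal A$. For a nonempty set $S$ of nodes, let $\Phi_S(q)=\mathbf E\,\varphi(a)$, where $a_j\sim q_j$ independently for $j\in S$, and $a_j=0$ for $j\notin S$.

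We call the network *homogeneous* if $\mathcal A=\{0,1\}$, $\varepsilon_j=\varepsilon$ and $\theta_j=\theta$. Its schedulers may still differ. In this case we write $p_r=p_{1,r}$ and identify $q_j$ with an event probability. For a profile with $m$ events, (1) becomes

$$
\varphi(m)=-\sum_{r=1}^R\log\big(1-(1-\varepsilon)\,m\,p_r(1-p_r)^{m-1}\big). \tag{2}
$$

### A. Motivating Example

**Example II.1.** Take the CRM of the main example in [1], with $R=5$, $p_r=0.2$ and $\varepsilon=0$. A loop that has the channel to itself can be stabilized when $\rho(A)<0.8^{-5/2}\approx1.747$. Large thresholds make events rare, so the decoupled model predicts this limit for any number of loops. In Section VI we find that the prediction is correct up to $M=12$ and wrong for every larger $M$.

## III. The Event-triggering Policy

In this section we consider one node of a stable network and drop its index. Let $C$ bound all the second moments in Definition II.1.

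### A. Properties of the Event-triggering Policy

A *script* is an infinite noise sequence together with a seed. It determines the actions $a(1),a(2),\dots$ of a cycle for as long as that cycle lasts. By Assumption II.1, we can construct the network by giving each new cycle a fresh independent script.

Let $X_d$ be the state at time $d$ if the node has no delivery at times $1,\dots,d-1$. The inputs are then deterministic, so $X_d$ is a Gaussian function of the first script.

**Lemma III.1.** There is a constant $C_0$ such that, for all $d\ge1$ and all real $y$,

$$
\mathbf P\big(|X_d|^2\le e^{\theta d-y}\big)\le C_0e^{-y/2}. \tag{3}
$$

For each $\eta>0$, there is an integrable function $D\ge0$ of the first script such that $|X_d|^2\ge e^{(\theta-\eta)d-D}$ for all $d$.

*Proof.* The covariance of $X_d$ dominates $A^{d-1}R_w(A^{d-1})^T$. Thus, in some direction, $X_d$ has variance at least $\lambda_{\min}(R_w)e^{\theta(d-1)}$. Bounding the density in that direction gives (3). Now set

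$$
D=\sup_d\big((\theta-\eta)d-\log|X_d|^2\big)^+ .
$$

By (3), $\mathbf P(D>y)\le C_0\sum_de^{-(y+\eta d)/2}$, so $\mathbf ED<\infty$. ∎

Let $\sigma_L=\min\{d>L:a(d)\ne0\}$ be the first event of a script after delay $L$. A stabilizing policy cannot postpone this event for long.

**Lemma III.2.** There is an integer $K\ge1$ such that $\mathbf E\sigma_L^2\le KL^2$ for all $L\ge1$, and $\mathbf P(\sigma_L>KL)\to0$ as $L\to\infty$.

*Proof.* If $\sigma_L\ge d$, the first script has at most $L$ events before time $d$. Given the script, they all fail with probability at least $\kappa^L$. Hence $\kappa^L\,\mathbf E[|X_d|^2;\sigma_L\ge d]\le C$. Markov's inequality and (3) give

$$
\mathbf P(\sigma_L\ge d)\le C_0e^{-\theta d/4}+C\kappa^{-L}e^{-\theta d/2}.
$$

For $d\ge4L\log(1/\kappa)/\theta$, this is at most $(C_0+C)e^{-\theta d/4}$. Both claims follow. ∎

### B. Renewal Representation

Cut independent scripts at their respective times $\sigma_L$ and join them together. This gives an action sequence $b(1),b(2),\dots$, with renewal points $0=t_0<t_1<\cdots$. Its action frequencies are

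$$
q^L(\alpha)=\frac{\mathbf E\,\#\{1\le d\le\sigma_L:a(d)=\alpha\}}{\mathbf E\sigma_L}. \tag{4}
$$

**Lemma III.3.** Let $U$ be independent of $b$ and uniform on $n\ge L$ consecutive integers.

1. For every $t$, the probability that $t-U$ is a renewal point is at most $2/L$.
2. If $t$ exceeds every value of $U$, the law of $b(t-U)$ is within $O(L/n)$ of $q^L$, uniformly in $t$.

*Proof.* Renewal points are more than $L$ apart. Thus $n$ consecutive integers contain at most $n/L+1$ of them, which proves the first claim.

Fix $\alpha\ne0$, and let $N(u)$ count its occurrences in $b(1),\dots,b(u)$. Let $t_\nu$ be the first renewal point beyond $u$. Wald's identity gives $\mathbf EN(t_\nu)=q^L(\alpha)\mathbf Et_\nu$. Lorden's inequality [18] states that the expected overshoot of a sum of positive i.i.d. terms is at most the ratio of their second and first moments. Therefore,

$$
0\le\mathbf Et_\nu-u\le\mathbf E\sigma_L^2/\mathbf E\sigma_L\le KL .
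$$

Each cut script has at most $L+1$ events, so $0\le N(t_\nu)-N(u)\le L+1$. It follows that $\mathbf EN(u)=q^L(\alpha)u+O(L)$, uniformly in $u\ge0$. Subtracting two such estimates, $n$ steps apart, proves the second claim. ∎

## IV. The Multiple Access Event-triggered Problem

### A. Consequences of the CRM

For a profile $a$, let $a_S$ be the profile obtained by silencing the nodes outside $S$.

**Lemma IV.1.** Under the profile $a$, the probability that no node of $S$ is delivered is at least $e^{-\varphi(a_S)}$.

*Proof.* Use the same transmission and loss variables for $a$ and $a_S$. Suppose that nothing is delivered under $a_S$, and consider the first stage in which a node of $S$ is delivered under $a$. The same nodes of $S$ transmit in this stage under both profiles. That node would therefore also be delivered under $a_S$, a contradiction. ∎

### B. A Necessary Condition without Bianchi's Assumption

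**Theorem IV.2.** Suppose that a network satisfying Assumptions II.1 and II.2 is stable. Then some limit point $q$ of $(q_1^L,\dots,q_M^L)$, as $L\to\infty$, satisfies

$$
\Phi_S(q)\ge\max_{j\in S}\theta_j\qquad\text{for every nonempty }S. \tag{5}
$$

The proof denies service to one node for a long time. Meanwhile, it moves the other nodes of $S$ to independent phases, and restarts them just often enough to keep them independent.

*Proof.* Choose $K$ in Lemma III.2 to work for all nodes. Fix $S$, a node $i\in S$, and $0<\eta<\theta_i/2$. Consider integers $L$ and $L'$ with

$$
L\to\infty,\qquad L'/L\to\infty,\qquad L'/L^2\to0, \tag{6}
$$

and let $H=\lceil\sqrt{LL'}\rceil$. Constants below may depend on the network and on $\eta$, but not on $L$ or $L'$. Let $\sigma$ be the time $\sigma_{L'}$ of the first script of node $i$.

*Step 1: A plan for the deliveries.* Number the other nodes of $S$ as $1,\dots,n$. Put $H_j=(2K)^{j-1}H$ and $H_*=H_{n+1}$, so that $H_*=O(H)=o(L')$. Let the $U_j$ be independent and uniform on $\{KH_j+1,\dots,2KH_j\}$.

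The plan gives node $i$ no delivery before $\sigma$. It treats node $j\le n$ as follows.

- (a) Its first cycle ends at the time $\sigma_{H_j}$ of its first script.
- (b) It is then delivered at every sample up to $U_j$.
- (c) Its next cycle has length $V_j$, the time $\sigma_{H_*}$ of a new script.
- (d) Each later cycle ends at the time $\sigma_L$ of its script.

Draw in advance the $U_j$, the first script of node $i$, and the scripts for (a), (c) and (d). Let $\mathcal G$ be the sigma-field they generate. All other scripts, including those for (b) and those started after a deviation from the plan, are drawn when needed. Each cycle still receives a fresh independent script, so the law of the network is unchanged.

For $t>H_*$, let $\hat a(t)$ be the planned profile on $S$, with zeros outside $S$. It is defined by (c), (d) and the script of node $i$, and is $\mathcal G$-measurable. The planned deliveries of node $j$ after $H_*$ are the renewal points of Section III-B, shifted by $U_j+V_j$.

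*Step 2: The plan is usually feasible.* Let $\mathcal E$ be the event that some cycle in (a) is longer than $KH_j$, or that two planned deliveries coincide in $(H_*,\sigma]$. The shifted renewal processes are independent of each other and of $\sigma$. By Lemmas III.2 and III.3,

$$
\mathbf P(\mathcal E)\le o(1)+4M^2\,\mathbf E\sigma/L^2=o(1).
$$

Outside $\mathcal E$, the deliveries in (a) and (b) lie in the disjoint intervals $(H_j,H_{j+1}]$. Thus the plan requires at most one delivery at each sample before $\sigma$.

*Step 3: The probability of following the plan.* Let $\beta>0$ be a common lower bound for the probabilities in Assumption II.2. Condition on $\mathcal G$, outside $\mathcal E$, and suppose that the plan has been followed before $t$. The probability of following it at $t$ is at least

- $\kappa\beta$, if $t\le H_*$;
- $\kappa$, if $t>H_*$ and a delivery is planned;
- $e^{-\varphi(\hat a(t))}$ otherwise, by Lemma IV.1.

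The plan is therefore followed through time $\sigma-1$ with conditional probability at least $e^{-W}$, where

$$
W=H_*\log\frac1{\kappa\beta}+\sum_{H_*<t\le\sigma}\Big(\varphi(\hat a(t))+m_t\log\frac1\kappa\Big),
$$

and $m_t$ is the number of planned deliveries at $t$.

To estimate $\mathbf EW$, condition on the script of node $i$ and on the $V_j$. By Lemma III.3, the expectation of $m_t$ is at most $2M/L$. For $t>H_*+\max_jV_j$, the actions $\hat a_j(t)$, $j\le n$, are independent, with laws within $O(L/H)$ of $q_j^L$. The earlier samples contribute $O(H)$ in expectation, since $\varphi$ is bounded and $\mathbf EV_j=O(H)$.

Let $\tilde q$ have component $q_i^{L'}$ at $i$ and $q_j^L$ elsewhere. Using (4) for node $i$, we obtain

$$
\mathbf EW\le\Phi_S(\tilde q)\,\mathbf E\sigma+O\Big(H+\frac{LL'}H+\frac{L'}L\Big)
=\Phi_S(\tilde q)\,\mathbf E\sigma+o(L'). \tag{7}
$$

*Step 4: Comparison with the growth of the plant.* When the plan is followed, the state of plant $i$ at time $\sigma$ is $X_\sigma$. Stability gives, for every $d$,

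$$
\mathbf E\big[|X_d|^2e^{-W};\ \sigma=d,\ \mathcal E^c\big]\le C .
$$

Multiply by $e^{-\eta d}$, sum over $d$, and apply Lemma III.1. With $Z=(\theta_i-2\eta)\sigma-D-W$, this gives $\mathbf E[e^Z;\mathcal E^c]\le C/\eta$. Since $Z\le e^Z$ and $Z\le\theta_i\sigma$,

$$
\mathbf EZ\le C/\eta+\theta_i\sqrt{\mathbf E\sigma^2\,\mathbf P(\mathcal E)}=o(L').
$$

Together with (7) and $\mathbf E\sigma>L'$, this shows that

$$
\theta_i-2\eta\le\Phi_S(\tilde q)+o(1). \tag{8}
$$

*Step 5: One vector $q$ for all sets.* For an integer $h$, consider the $h+1$ scales $h^{2h},h^{2h+1},\dots,h^{3h}$. The vectors $(q_1^L,\dots,q_M^L)$ lie in a compact set. We can thus select two of these scales, $L<L'$, whose vectors are at distance $o(1)$ as $h\to\infty$. These pairs satisfy (6).

Along a subsequence, both vectors converge to a common limit $q$, which does not depend on $S$, $i$ or $\eta$. Passing to the limit in (8), and then letting $\eta\to0$, proves (5). ∎

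**Corollary IV.3.** Consider a homogeneous network in which an event occurs whenever the squared prediction error exceeds a constant threshold. If it is stable, then $\theta\le\min_{1\le m\le M}\varphi(m)$.

*Proof.* The estimate (3) also applies to the prediction error. Hence the expected number of non-events in an entire script is finite. By (4), $q_j^L(0)\to0$, and (5) reduces to the claim. ∎

### C. A Stabilizing Policy

Each node is given a threshold $\Delta$ and a finite word over $\mathcal A$. After a delivery, the node is *asleep* and takes action $0$. It wakes at the first sample at which its squared prediction error exceeds $\Delta$. Starting at that sample, it repeats its word until its next delivery.

**Theorem IV.4.** Suppose that some $q$ satisfies

$$
\Phi_S(q)>\max_{j\in S}\theta_j\qquad\text{for every nonempty }S. \tag{9}
$$

Then there are words for which this policy satisfies Assumptions II.1 and II.2 and stabilizes the network for all sufficiently large $\Delta$.

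*Proof.* *Step 1: The words.* Choose words whose lengths are distinct large primes and whose letter frequencies $q_j'$ are close to $q_j$. By continuity, we can ensure that $\Phi_S(q')\ge\max_{j\in S}\theta_j+\eta$ for all $S$ and some $\eta>0$. Each word has a nonzero letter, and we rotate it to start with one. Both assumptions then hold.

Let $T$ be the product of the lengths. Suppose that the set of awake nodes is $S$ during $T$ consecutive samples without a delivery. By the Chinese remainder theorem, the joint frequencies of their actions are the product of the $q_j'$, whatever their phases. Hence $\varphi$ sums to $T\Phi_S(q')$ over these samples.

*Step 2: One window.* Suppose that node $i$ is awake and undelivered at time $t$, and consider the window $\{t+1,\dots,t+L\}$. Call the noise *quiet* if, for every $j\ne i$, a cycle started anywhere in this window would sleep for at least $L$ samples. Given the history up to $t$ and the entire noise of plant $i$, quietness fails with probability at most $ML\,\xi(\Delta,L)$. Here $\xi$ is the largest probability that a cycle wakes within $L$ samples, and $\xi\to0$ as $\Delta\to\infty$ with $L$ fixed.

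Condition also on the noise of the other plants, and suppose that it is quiet. Each of those nodes wakes at most once in the window, at a time already determined, and is delivered at most once. There are at most $(L+1)^M$ lists of their delivery times. If $i$ is not delivered, each list determines all the actions in the window.

Fix a list, remove its delivery samples, and cut the window at the waking times. At most $2M$ intervals remain, with total length at least $L-M$. On each of them, the awake set is constant and contains $i$, and nothing is delivered. By Step 1, $\varphi$ sums to at least $(\theta_i+\eta)(n-T)$ over such an interval of length $n$. Thus node $i$ remains undelivered throughout the window with probability at most

$$
(L+1)^Me^{-(\theta_i+\eta)(L-M-2MT)}+ML\,\xi(\Delta,L).
$$

Choose $L$, and then $\Delta$, so that this is at most $e^{-(\theta_i+\eta/2)L}$ for every $i$.

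*Step 3: The second moment.* Suppose that node $i$ wakes at $t$. By iterating Step 2, it is still undelivered after sample $k$ with probability at most $e^{-(\theta_i+\eta/2)(k-t-L)}$, even given its entire noise sequence. In that case, its estimation error $\tilde x_k=x_k-\hat x_k$ satisfies

$$
|\tilde x_k|^2\le2\Delta\|A_i^{k-t+1}\|^2+2\Big|\sum_{l=t-1}^{k-1}A_i^{k-1-l}w^{(i)}_l\Big|^2 .
$$

The right side depends only on that noise. By Gelfand's formula, its expectation is $O(e^{(\theta_i+\eta/4)(k-t)})$. When the node is asleep or has just been delivered, $|\tilde x_k|^2\le\Delta$. Summing over $t\le k$ gives $\sup_k\mathbf E|\tilde x_k|^2<\infty$. Finally,

$$
x_{k+1}=(A_i-B_iG_i)x_k+B_iG_i\tilde x_k+w^{(i)}_k ,
$$

so Minkowski's inequality bounds the second moment of the state. ∎

If $q$ satisfies (5), it satisfies (9) after an arbitrarily small reduction of all the growth rates. The two theorems therefore determine the stabilizable region up to its boundary. For a homogeneous network, the critical growth rate is

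$$
\Gamma_M=\max_{q\in[0,1]^M}\ \min_{S\ne\emptyset}\Phi_S(q). \tag{10}
$$

## V. Network Size Analysis

We now optimize the CRM as well as the schedulers. Unless stated otherwise, the schedulers satisfy Assumptions II.1 and II.2.

### A. The Number of Supportable Loops

**Theorem V.1.** Let $R=1$ and $M\ge2$, with $\varepsilon_j=\varepsilon\in(0,1)$ and $\rho(A_j)=\rho$ for all $j$. Put

$$
\pi_M=1-M^{-1/(M-1)} .
$$

Some choice of CRM and schedulers stabilizes the network if $\rho^2\varepsilon^{\pi_M}<1$. No choice does so if $\rho^2\varepsilon^{\pi_M}>1$.

*Proof.* By convexity, $-\log(1-(1-\varepsilon)y)\le y\log(1/\varepsilon)$ for $y\in[0,1]$. Hence $\Phi_S(q)\le g_S(\pi)\log(1/\varepsilon)$, where

$$
g_S(\pi)=\sum_{j\in S}\pi_j\prod_{l\in S\setminus\{j\}}(1-\pi_l),
$$

and $\pi_j$ is the transmission probability under $q_j$.

Let $x=\theta/\log(1/\varepsilon)$, and suppose that the network is stable. Singletons in (5) give $\pi\in[x,1]^M$. The function $g_S$ is affine in each variable, so its maximum on this box is at a vertex. Checking the vertices gives

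$$
g_{\{1,\dots,M\}}(\pi)\le Mx(1-x)^{M-1}\qquad\text{if }x\ge1/M. \tag{11}
$$

In that case, (5) forces $M(1-x)^{M-1}\ge1$, or $x\le\pi_M$. If $x<1/M$, the same conclusion holds, because $(1-1/M)^{M-1}\ge1/M$.

Conversely, take $\mathcal A=\{0,1\}$ and $q_j=\pi_M$. As $p_1\to1$, the clearing rate of a set of size $m$ tends to

$$
m\pi_M(1-\pi_M)^{m-1}\log(1/\varepsilon).
$$

This is log-concave in $m$, and equals $\pi_M\log(1/\varepsilon)$ at $m=1$ and at $m=M$. Thus (9) holds for $p_1$ near one whenever $x<\pi_M$. ∎

For general $R$, fix $\bar p\in(0,1]$ with $(1-\varepsilon)\bar p<1$. Let $M^*(\theta)$ be the size of the largest homogeneous network that can be stabilized with persistence probabilities $p_r\in(0,1)$ not exceeding $\bar p$.

**Theorem V.2.** For fixed $R$, $\varepsilon$ and $\bar p$, as $\theta\to0$,

$$
M^*(\theta)\sim c\,(1-\varepsilon)^{R-1}\Big(\frac{\log(1/\theta)}\theta\Big)^R,
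\qquad c=-\frac{\log(1-(1-\varepsilon)\bar p)}{\bar p}.
$$

*Proof.* Write $\ell=\log(1/\theta)$, fix $\delta\in(0,1)$, and take $\theta$ small. For a set $S$, let $N$ be its number of events under $q$, and let $\mu=\mathbf EN$. Stage $r$ contributes $\mathbf E[-\log(1-y_r)]$ to $\Phi_S$, where

$$
y_r=(1-\varepsilon)Np_r(1-p_r)^{N-1}\le\max\{1/2,(1-\varepsilon)\bar p\}<1 .
$$

Thus there is a constant $b$ with $y_r\le-\log(1-y_r)\le\min\{by_r,\ y_r+by_r^2\}$.

*Upper bound.* Let $q$ satisfy (5). Since (2) is symmetric in the stages, assume that $p_1\ge\dots\ge p_R$. Put $s_r=p_r+\dots+p_R$ and $Q=\sum_jq_j$. Convexity gives $\varphi(1)\le cs_1$. Singletons in (5) then give $q_j\ge\theta/(cs_1)$, and so

$$
M\le cs_1Q/\theta. \tag{12}
$$

We need two bounds on the contribution of stage $r$. First, $\mathbf Ey_r$ is at most the probability of exactly one transmission, so the contribution is at most $b\mu p_re^{1-\mu p_r}$. Second, for $\mu\ge1$ we have $\mathbf EN^2\le2\mu^2$, so it is at most $(1-\varepsilon)\mu p_r+2b(\mu p_r)^2$.

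Call stage $r$ *saturated* if $Qp_r\ge(1+\delta)\ell$. For such a stage, add nodes to $S$ one at a time until

$$
(1+\delta)\ell\le\mu p_r\le(1+\delta)\ell+1 .
$$

By the first bound, stages $1,\dots,r$ contribute $O(\ell\theta^{1+\delta})=o(\theta)$ to $\Phi_S$. Hence $r<R$. By the second bound, $z=\mu s_{r+1}$ satisfies

$$
(1-\varepsilon)z+2bz^2\ge(1-o(1))\theta ,
$$

so $z\ge(1-o(1))\theta/(1-\varepsilon)$. Consequently,

$$
\frac{s_r}{s_{r+1}}=1+\frac{\mu p_r}z\le g:=(1+2\delta)(1-\varepsilon)\frac\ell\theta .
$$

Now let $r$ be the first unsaturated stage. Then $Q<(1+\delta)\ell/p_r$ and

$$
s_1\le g^{r-1}(R-r+1)p_r\le g^{R-1}p_r .
$$

By (12), $M\le(1+\delta)(c\ell/\theta)g^{R-1}$.

*Lower bound.* Since $c$ is continuous in $\bar p$, we may assume that $\bar p<1$. Consider the interval

$$
I=\Big[\frac{(1+\delta)\theta}{1-\varepsilon},\ (1-\delta)\ell\Big],
$$

and let $h>1$ be the ratio of its endpoints. Choose

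$$
q_j=q=\frac{(1+\delta)\theta}{c\bar p},\qquad p_r=\bar p\,h^{1-r},\qquad
M=\Big\lfloor\frac{(1-\delta)\ell}{qp_R}\Big\rfloor .
$$

For a set of size $m\le M$, put $x_r=mqp_r$. Stage $r$ contributes at least

$$
\mathbf Ey_r=(1-\varepsilon)x_r(1-qp_r)^{m-1}\ge(1-\varepsilon)x_re^{-x_r/(1-q)} .
$$

The last expression is log-concave in $x_r$ and exceeds $\theta$ at both ends of $I$. It therefore exceeds $\theta$ throughout $I$.

The $x_r$ decrease by the factor $h$, and $x_R\le(1-\delta)\ell$. So either some $x_r$ lies in $I$, or $x_1$ lies below $I$. In the second case, $mq=O(\theta)$, and the event $N=1$ alone makes the first stage contribute

$$
c\bar p\,mq(1-q)^{m-1}\ge(1+\delta)(1-o(1))\theta>\theta .
$$

Thus (9) holds, and these $M$ loops can be stabilized. Letting $\delta\to0$ in the two bounds proves the theorem. ∎

**Remark V.1 (Identical Nodes).** The same construction with $q=1$ and $p_1=(1+\delta)\theta/(1-\varepsilon)$ needs no node-specific words. It achieves the same law with $1-\varepsilon$ in place of $c$.

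### B. Time-triggered Sampling and the Decoupled Model

**Proposition V.3.** Suppose that the events of a homogeneous network follow any schedule fixed in advance. If the network is stable, then $M\le R(1+\varphi(1))/\theta$.

*Proof.* Let $y_{j,k}$ be the probability that node $j$ is delivered at sample $k$. Then $\sum_jy_{j,k}\le R$, and $y_{j,k}\le1-e^{-\varphi(1)}$ by Lemma IV.1. By convexity,

$$
-\log(1-y_{j,k})\le\frac{\varphi(1)}{1-e^{-\varphi(1)}}\,y_{j,k}\le(1+\varphi(1))\,y_{j,k}.
$$

Deliveries are independent across samples and independent of the noise. Also, $\mathbf E|X_d|^2$ is at least a constant times $e^{\theta d}$. Stability therefore requires

$$
-\sum_{k<d}\log(1-y_{j,k})\ge\theta d-O(1).
$$

Sum over $j$ and let $d\to\infty$. ∎

In the decoupled model of [1], a node finds stage $r$ busy independently with probability $b_r=1-(1-t_r)^{M-1}$. Here $t_r$ is the steady-state probability that a node transmits in that stage.

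**Proposition V.4.** Consider a homogeneous network with $\theta<\varphi(1)$, using the policy of Section IV-C with the one-letter word $1$. For every $M$ and all sufficiently large $\Delta$, every solution of this decoupled model predicts stability.

*Proof.* Since $t_1\le p_1$, an awake node succeeds at each sample with probability at least $(1-\varepsilon)p_1(1-p_1)^{M-1}$. Its mean time awake per cycle is thus bounded, while its mean time asleep diverges as $\Delta\to\infty$. Hence $t_r$ and $b_r$ tend to zero. The predicted time awake has a geometric tail with exponent

$$
-\sum_r\log\big(1-(1-\varepsilon)p_r(1-b_r)\big)\longrightarrow\varphi(1)>\theta .
$$

Step 3 of the proof of Theorem IV.4 now gives the prediction. ∎

### C. Extension to Asynchronous Starts

Assumption II.2 excludes policies with an enforced silence after each delivery. It can be dropped if the loops may be switched on at arbitrary samples, each from the zero state and running on its own local time.

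**Corollary V.5.** Under Assumption II.1 alone, suppose that the second moments are bounded uniformly over all switch-on times. Then some $q$ satisfies (5). Conversely, (9) suffices for such a uniform bound.

*Proof.* In the plan of Theorem IV.2, replace (a) and (b) by switching node $j$ on at time $U_j$. Part (b) was the only use of Assumption II.2. The bound $C$ holds for each value of the $U_j$, and hence on average, so the rest of the proof is unchanged. In Theorem IV.4, treat a node that is not yet on as asleep. None of its estimates depends on the switch-on times. ∎

## VI. Examples

**Example VI.1 (The CRM of Example II.1).** Here $\varphi(1)\approx1.1157$, and $\varphi(m)\ge\varphi(1)$ exactly when $m\,0.8^{m-1}\ge1$, that is, when $1\le m\le12$. Singletons in (10) show that $\Gamma_M\le\varphi(1)$, and that equality requires all $q_j=1$. Thus the decoupled limit is exact for $M\le12$ and too large for $M\ge13$.

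Now take $M=100$. With $q_j=0.22$, a set of size $m$ has clearing rate at least

$$
5m(0.044)(0.956)^{m-1}\ge0.22 .
$$

In the other direction, $\Gamma_{100}\ge0.27$ would require $0.2q_j\ge0.048$ for all $j$. Each stage has success probability $y\le0.4096$, so $-\log(1-y)\le1.29y$. By (11), the full set would have clearing rate at most

$$
5(1.29)(4.8)(0.952)^{99}<0.24 ,
$$

a contradiction. Hence $0.22\le\Gamma_{100}<0.27$. For constant thresholds, Corollary IV.3 requires $\theta\le\varphi(100)<2.6\times10^{-8}$.

| Design or model, $M=100$ | Critical spectral radius |
|---|---|
| Decoupled prediction | $1.747$ |
| Best adaptive policy | between $1.11$ and $1.15$ |
| Any constant threshold | below $1+2\times10^{-8}$ |

**Example VI.2 (One Lossy Slot per Sample).** Round robin gives each loop one attempt every $M$ samples, and so requires $\rho^2\varepsilon^{1/M}<1$. Theorem V.1 replaces $1/M$ by $\pi_M\sim(\log M)/M$. For $M=10$, the exponent is $0.226$ instead of $0.1$. For $M=100$, it is $0.045$ instead of $0.01$. Despite its collisions, the event-based network stabilizes faster plants than this collision-free schedule.

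### A. Discussion

The simulations in [1] use at most ten marginally stable loops and test average reliability, so they do not conflict with these results. A model can predict average traffic well and still miss the rare congestion that determines stability. Example VI.1 also shows how much adaptation matters: for a fixed CRM, the growth rate that constant thresholds tolerate falls exponentially with $M$.

Our results concern stabilizability, and the control cost near the limit can be very large. We do not decide the boundary case, in which (5) is feasible but (9) is not. The necessary condition does not cover persistence probabilities equal to one, or schedulers that use absolute time or retain information across deliveries.

## VII. Conclusions

For schedulers that restart at each acknowledgement and can raise an event at the next sample, mean-square stabilizability of the coupled network reduces, up to its boundary, to a finite system of inequalities. A level trigger followed by a periodic retry pattern attains the interior of this region. For a homogeneous network with $R$ CRM stages, the number of supportable loops grows as $(\theta^{-1}\log\theta^{-1})^R$ when $\theta\to0$. This far exceeds the time-triggered limit, but it is finite, which the decoupled model fails to show. The smallest control cost inside the region remains open.
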